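\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Z}{\mathsf{Z}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\cI}{c_{\mathsf{I}}}
\newcommand{\cII}{c_{\mathsf{II}}}
\newcommand{\plow}{\pi_{\mathsf{low}}}
\newcommand{\pup}{\pi_{\mathsf{up}}}

\title{A Short Proof of the Optimal Rule for\\ Online Auditing of Information Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An auditor watches a news item spread over a social network and must decide
whether it is genuine or fake. It pays for a wrong decision, and for every step
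during which a fake item keeps spreading. Oren-Loberman, Azar and Huleihel
showed that it is optimal to stop when the posterior probability first leaves
an interval whose endpoints are determined by a Bellman equation. Their proof
rests on infinite-horizon optimal stopping theory. We give a short,
self-contained proof, valid for arbitrary observation laws on a finite
alphabet. We write the risk as a sum of nonnegative prices on the tree of
histories, and read off the Bellman equation, the optimal rule and the two
thresholds from this sum. The only limit taken is the sum of a nonnegative
series. We also determine when the optimal rule stops almost surely.
\end{abstract}

\section{Introduction}

False and true stories travel differently on social media \cite{VRA}, so the
way an item spreads is evidence about its veracity. Collecting this evidence
takes time, during which a fake item does harm. Wei, Kang, Wang and Ying
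\cite{WKWY} modeled this tradeoff as a sequential test between two Markov
chains, with delay charged only when the item is fake. Oren-Loberman, Azar and
Huleihel \cite{OAH} extended the model to partially observed cascades on a
graph, where the observations are no longer Markov; see \cite{TH} for a
multi-class version. Their main theorem \cite[Theorem~3]{OAH} says that the
optimal auditor compares the posterior probability with two history-dependent
thresholds.

The existing proofs of this and related results follow two routes. The first
goes through general optimal stopping theory. The proof in \cite{OAH} expresses
the risk through the posterior process, adds a clock to the state, and quotes
from \cite{PH} both the recursion for the value and the optimality of stopping
when the value meets the payoff. It then removes the clock using the martingale
property of the posterior. That the continuation region is an interval is
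asserted there without an argument. The Markov case in \cite{WKWY} also relies
on this theory, as does the earlier treatment of dependent observations by
Cochlar and Vrana \cite{CV}. The second route, taken by Novikov \cite{N1,N2}
for general dependent observations, is more elementary but longer. It solves
each finite-horizon problem by backward induction, proves that the truncated
values and risks converge, and identifies the limit with the infinite-horizon
optimum. This suggests the following question.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{\emph{Can the optimal auditing rule be
obtained directly from the risk, with neither optimal stopping theory nor
finite-horizon approximation?}}}
\medskip

We show that it can. We charge for delay one observation at a time, and weight
each history by its joint probabilities with the two hypotheses. A test is then
a labeling of a tree, and its risk is a sum of nonnegative prices, each affine
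in the prior. Because the risk is a \emph{sum}, its infimum satisfies the
Bellman equation. Because the prices are \emph{nonnegative}, the greedy
labeling is optimal. Because they are \emph{affine}, the greedy labeling is a
threshold rule. The proof uses no martingale, Snell envelope, truncation or
regularity property of the value function, and it quotes no outside result.

The underlying ideas are classical. Greedy policies are optimal for nonnegative
costs by a basic principle of Strauch's negative dynamic programming
\cite{Strauch}; see also \cite[Chapter~III]{Ross}, which treats the Bayes test
for i.i.d.\ data. Identity \eqref{eq:unroll} below is the proof of that
principle on a tree. The convexity of stopping regions, derived from the
linearity of the risk in the prior, goes back to Wald and Wolfowitz \cite{WW}
and to Arrow, Blackwell and Girshick \cite{ABG}. Unnormalized likelihoods, and
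a recursion of the form \eqref{eq:rec}, appear in \cite{N2}. Stopping times are
treated as trees in \cite{NT}, and sequential tests for independent data as
three-valued decisions in \cite{Akofor}. Our contribution is to combine these
ideas into a short and complete proof of the theorem of \cite{OAH}.

\paragraph{Notation.}
A word is a finite string over the alphabet $\calZ$. We write $|w|$ for the
length of $w$, $w_1^j$ for its first $j$ letters, $hw$ for concatenation, and
$\emptyset$ for the empty word. The words form a tree in which the children of
$w$ are $wz$, $z\in\calZ$. The indicator of an event $E$ is $\one_E$, and
$0\cdot\infty=0$.

\section{Problem Formulation}\label{sec:model}

\paragraph{Observations.}
An item is genuine ($\calH_0$) or fake ($\calH_1$), with
$\PP(\calH_1)=\pi_1\in[0,1]$. The auditor sees a sequence $\Z_1,\Z_2,\ldots$ of
edge types from a finite set $\calZ$. Under $\calH_i$, after the history $h$,
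the next observation is $z$ with probability $A_i(z\mid h)$. In \cite{OAH},
these kernels are computed from Markov chains along the paths of a graph. We
allow them to be arbitrary, so that model is a special case. In particular, we
assume neither positive probabilities nor mutually singular laws. If the
auditor also sees the location of each edge, or the end of the cascade, we add
this information to the alphabet.

\paragraph{Tests and risk.}
A test consists of a stopping time $\T\in\{1,2,\ldots,\infty\}$ of the
observations, and a decision
$\delta_\T=\sum_{\ell<\infty}\delta_\ell\one_{\{\T=\ell\}}$, where
$\delta_\ell\in\{0,1\}$ is a function of $\Z_1^\ell$. Given costs
$\cI,\cII,c>0$, the auditor minimizes the risk
\begin{equation}\label{eq:risk}
R(\T,\delta)=\cI\,\PP(\delta_\T=1,\calH_0)+\cII\,\PP(\delta_\T=0,\calH_1)
+c\,\EE[\T\one_{\calH_1}].
\end{equation}
The error terms are joint probabilities, as in the proofs of \cite{OAH}. Using
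conditional ones only rescales $\cI$ and $\cII$.

The risk is infinite unless $\PP(\T=\infty,\calH_1)=0$, and we let $\calT$
denote the set of stopping times that satisfy this condition. Thus a test may
watch a genuine item forever, at no cost. Proposition~\ref{prop:finite} covers
the convention in which $\T$ must be finite under both hypotheses.

\section{Main Results}

\subsection{Optimal sequential test}

Let $\Pi_\ell=\PP(\calH_1\mid\Z_1^\ell)$ be the posterior probability. For
$\T\in\calT$, the item is almost surely genuine on $\{\T=\infty\}$, so we set
$\Pi_\T=0$ there. Define
\[
g(\pi)=\min\{\cII\pi,\ \cI(1-\pi)\},\qquad \theta=\frac{\cI}{\cI+\cII}.
\]
For $\pi\in[0,1]$ and a history $h$ of length $\ell$, let $\PP_{\pi,h}$ be the
law of the model restarted from $\Pi_\ell=\pi$ and $\Z_1^\ell=h$. Under this
law the first $\ell$ observations are $h$, the item is fake with probability
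$\pi$, and later observations follow the kernels $A_i$. For $\ell\ge1$, put
\[
s_\ell(\pi,h)=\inf_{\T\in\calT,\ \T\ge\ell}
\EE_{\pi,h}\bigl[g(\Pi_\T)+c\T\Pi_\T\bigr],
\qquad
\bar s_\ell(\pi,h)=s_\ell(\pi,h)-c\ell\pi,
\]
where $\calT$ and the posteriors refer to $\PP_{\pi,h}$. The thresholds are
\begin{align*}
\plow(h)&=\sup\{\pi\in[0,\theta]:\ \bar s_\ell(\pi,h)=\cII\pi\},\\
\pup(h)&=\inf\{\pi\in[\theta,1]:\ \bar s_\ell(\pi,h)=\cI(1-\pi)\}.
\end{align*}
Parts (b) and (c) below are the main theorem of \cite{OAH}. Part (a) is
Theorem~2 of that paper, which we obtain along the way.

\begin{theorem}[Optimal auditing rule]\label{thm:main}
For all kernels $A_0,A_1$ and every prior $\pi_1$, the following hold.
\begin{enumerate}
\item[(a)] For each $\T\in\calT$, the decision
$\delta_\T=\one_{\{\Pi_\T>\theta\}}$ minimizes the risk, and
\begin{equation}\label{eq:post}
\min_\delta R(\T,\delta)=\EE\bigl[g(\Pi_\T)+c\T\Pi_\T\bigr].
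\end{equation}
\item[(b)] For all $\ell\ge1$, $h\in\calZ^\ell$ and $\pi\in[0,1]$,
\[
\bar s_\ell(\pi,h)=\min\Bigl\{g(\pi),\
c\pi+\EE_{\pi,h}\bigl[\bar s_{\ell+1}(\Pi_{\ell+1},\Z_1^{\ell+1})\bigr]\Bigr\}.
\]
\item[(c)] The stopping time
\[
\T^\star=\inf\bigl\{\ell\ge1:\
\Pi_\ell\notin\bigl(\plow(\Z_1^\ell),\pup(\Z_1^\ell)\bigr)\bigr\}
\]
belongs to $\calT$ and minimizes \eqref{eq:post}. The test that stops at
$\T^\star$, and declares $0$ if $\Pi_{\T^\star}\le\plow(\Z_1^{\T^\star})$ and
$1$ otherwise, minimizes the risk \eqref{eq:risk}.
\end{enumerate}
\end{theorem}

The decision rule in \cite{OAH} is unspecified when
$\Pi_{\T^\star}=\pup>\plow$. The rule in (c) covers this case and agrees with
it in all others. For $0<\pi_1<1$, the likelihood ratio of $\Z_1^\ell$ equals
$\frac{1-\pi_1}{\pi_1}\cdot\frac{\Pi_\ell}{1-\Pi_\ell}$, an increasing function
of $\Pi_\ell$. Applying the same function to the thresholds turns (c) into the
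sequential probability ratio test of \cite[Theorem~4]{OAH}.

\subsection{Termination guarantees}

By Theorem~\ref{thm:main}, the optimal rule stops almost surely on fake items.
The next result concerns genuine items. It is not used in the proof of the
theorem.

\begin{proposition}[Finite stopping times]\label{prop:finite}
\leavevmode
\begin{enumerate}
\item[(i)] The infimum of the risk and the functions $\bar s_\ell$ do not
change if only bounded stopping times are allowed.
\item[(ii)] Every optimal test $(\T,\delta)$ satisfies $\T\ge\T^\star$ almost
surely.
\item[(iii)] If there is a constant $K$ with $A_1(z\mid h)\le KA_0(z\mid h)$
for all $z$ and $h$, then $\EE[\T^\star]<\infty$.
\item[(iv)] There is an instance with mutually singular i.i.d.\ laws in which
no almost surely finite test is optimal.
\end{enumerate}
\end{proposition}

By (i) and (ii), Theorem~\ref{thm:main} also holds, with the same thresholds,
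in the class of almost surely finite stopping times, whenever the minimum is
attained in that class. The statement in \cite{OAH} takes attainment for
granted, and (iv) shows that it can fail. It holds under the condition in
(iii), which is met whenever $A_0$ is bounded away from zero. The formulas in
\cite{OAH} express $A_0$ as an average of initial or multi-step transition
probabilities, so this is the case when all initial and transition
probabilities are positive, as in the estimates reported there.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix $\pi\in[0,1]$ and a history $h$ of length $\ell\ge0$, and work under
$\PP_{\pi,h}$. The original problem is the case $(\pi,h)=(\pi_1,\emptyset)$.
For a word $w$, let
\[
u_w=(1-\pi)\prod_{j=1}^{|w|}A_0(w_j\mid hw_1^{j-1}),\qquad
v_w=\pi\prod_{j=1}^{|w|}A_1(w_j\mid hw_1^{j-1}).
\]
These are the probabilities that the next observations spell $w$ and the item
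is genuine, respectively fake. So $w$ has probability $m_w=u_w+v_w$, and the
posterior after $w$ is $\pi_w=v_w/m_w$ (set $\pi_w=0$ if $m_w=0$).

\paragraph{Step 1: The risk is a sum of prices.}
A test with $\T\ge\ell$ amounts to a labeling of the words by $0$ or $1$ (stop
and declare this value) or $*$ (continue). Call a word \emph{reached} if all
its proper prefixes are labeled $*$. Give $w$ the \emph{price}
\[
p(w)=\cII v_w,\quad \cI u_w,\quad\text{or}\quad cv_w,
\]
according to whether its label is $0$, $1$, or $*$. Since
$\EE_{\pi,h}[\T\one_{\calH_1}]
=\ell\pi+\sum_{n\ge0}\PP_{\pi,h}(\T>\ell+n,\calH_1)$,
the reached words labeled $*$ pay for the delay beyond time $\ell$. The other
reached words pay for the errors. Hence
\begin{equation}\label{eq:sum}
R(\T,\delta)=c\ell\pi+\sum_{w\text{ reached}}p(w),
\end{equation}
both sides being infinite if $\PP_{\pi,h}(\T=\infty,\calH_1)>0$. We call the
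sum in \eqref{eq:sum} the \emph{total price}.

Now fix $\T\in\calT$, and let $S$ be the set of words at which it stops. At
$w\in S$ the cheaper decision is $\one_{\{\pi_w>\theta\}}$, with price
$m_wg(\pi_w)$. Also,
$\EE_{\pi,h}[\T\one_{\calH_1}]=\sum_{w\in S}(\ell+|w|)m_w\pi_w$. Therefore
$\min_\delta R(\T,\delta)=\EE_{\pi,h}[g(\Pi_\T)+c\T\Pi_\T]$, which proves (a).
Comparing with \eqref{eq:sum}, we see that for $\ell\ge1$,
\emph{$\bar s_\ell(\pi,h)$ is the infimum of the total price over all
labelings}.

\paragraph{Step 2: The greedy labeling is optimal.}
Let $V_w$ be the infimum of the total price of the subtree at $w$, with $w$
regarded as its root. The prices in this subtree are $m_w$ times those of the
problem started from $(\pi_w,hw)$. So, whenever $hw$ is nonempty,
\begin{equation}\label{eq:scale}
V_w=m_w\,\bar s_{\ell+|w|}(\pi_w,hw).
\end{equation}
A labeling either stops at $w$, or pays $cv_w$ and labels the subtrees of the
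children of $w$ independently of one another. Thus
\begin{equation}\label{eq:rec}
V_w=\min\Bigl\{\cII v_w,\ \ \cI u_w,\ \ cv_w+\sum_{z\in\calZ}V_{wz}\Bigr\}.
\end{equation}
By \eqref{eq:scale}, the case $w=\emptyset$ is (b).

Now take $(\pi,h)=(\pi_1,\emptyset)$. Since $\T\ge1$, the root must be labeled
$*$, so every test has risk at least $L=c\pi_1+\sum_zV_z$, a finite number. The
\emph{greedy} labeling gives every other word the first of the labels $0,1,*$
that attains the minimum in \eqref{eq:rec}. For this labeling and every
$n\ge1$,
\begin{equation}\label{eq:unroll}
L=\sum_{\substack{w\text{ reached}\\|w|<n}}p(w)
+\sum_{\substack{w\text{ reached}\\|w|=n}}V_w.
\end{equation}
Indeed, for $n=1$ this is the definition of $L$, and we pass from $n$ to $n+1$
by replacing each $V_w$ with the chosen term of \eqref{eq:rec}. Drop the last
sum, which is nonnegative, and let $n\to\infty$. By \eqref{eq:sum}, the greedy
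test has risk at most $L$. So it is optimal, its stopping time lies in $\calT$,
and by (a) this stopping time minimizes \eqref{eq:post}.

\paragraph{Step 3: The greedy labeling is the threshold rule.}
Fix a history $h$ of length $\ell\ge1$ and let $\pi$ vary. The total price of a
labeling is $(1-\pi)a+\pi b$, where $a\in[0,\cI]$ and $b\in[0,\infty]$ do not
depend on $\pi$. We always have $\bar s_\ell(\pi,h)\le g(\pi)$, with equality
if and only if
\[
g(\pi)\le(1-\pi)a+\pi b\qquad\text{for every labeling.}
\]
On $[0,\theta]$, the function $g(\pi)=\cII\pi$ is affine and vanishes at $0$.
So each of these inequalities defines a closed subinterval of $[0,\theta]$
containing $0$ (all of it if $b=\infty$), and their intersection is again such
an interval. The same holds on $[\theta,1]$, where $g(\pi)=\cI(1-\pi)$ vanishes
at $1$. As $\cII\pi>g(\pi)$ for $\pi>\theta$ and $\cI(1-\pi)>g(\pi)$ for
$\pi<\theta$, we conclude that
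\[
\bar s_\ell(\pi,h)=\cII\pi\iff\pi\le\plow(h),\qquad
\bar s_\ell(\pi,h)=\cI(1-\pi)\iff\pi\ge\pup(h).
\]
By \eqref{eq:scale}, the greedy label of a nonempty word $w$ with $m_w>0$ is
therefore $0$ if $\pi_w\le\plow(w)$, otherwise $1$ if $\pi_w\ge\pup(w)$, and
otherwise $*$. This is the test in (c). \qed

\subsection{Proof of Proposition~\ref{prop:finite}}

(i) Take a test with $\T\in\calT$ and $\T\ge\ell$. If it is still running at
time $n>\ell$, stop it and declare $0$. This raises the risk by at most
$\cII\PP_{\pi,h}(\T>n,\calH_1)$, which tends to $0$.

\medskip\noindent
(ii) Suppose that an optimal test stops at a reached word $w$. Then $p(w)=V_w$,
since otherwise relabeling the subtree at $w$ would lower the risk. So the
greedy label of $w$ is not $*$, and the greedy test stops at $w$ or earlier.

\medskip\noindent
(iii) Summing over $z$ gives $K\ge1$. Put $N=\lceil\cII/c\rceil$ and
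$\kappa=\cI/(\cI+\cII K^N)$, and start from $(\kappa,h)$ with $|h|=\ell\ge1$.
Take a labeling of finite total price, and let $S$ be the set of reached words
at which it stops. Then $\sum_{w\in S}v_w=\kappa$, and the total price is
$\sum_{w\in S}(p(w)+c|w|v_w)$. Each term is at least $\cII v_w$. This is clear
if the label is $0$ or if $|w|\ge N$, and in the remaining case
\[
p(w)=\cI u_w\ge\cI\,\frac{1-\kappa}{\kappa}\,K^{-N}v_w=\cII v_w.
\]
Hence $\bar s_\ell(\kappa,h)=\cII\kappa$, so $\plow(h)\ge\kappa$. In the
original problem, it follows that $\Pi_n>\kappa$ on $\{\T^\star>n\}$ for all
$n\ge1$. Thus $\kappa\,\PP(\T^\star>n)\le\PP(\T^\star>n,\calH_1)$, and the
right side is summable because the optimal risk is finite.

\medskip\noindent
(iv) Let $\calZ=\{0,1\}$, $\pi_1=1/2$, $c=1$ and $\cI=\cII=4$. Let the
observations be all zero under $\calH_0$ and independent fair bits under
$\calH_1$. The test that waits for the first $1$ and then declares the item
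fake has risk $1$. An almost surely finite test must stop on the all-zero
sequence, say at time $n$. If it declares $1$ there, its risk is at least $2$.
If it declares $0$, the prices of the all-zero words alone add up to
\[
\sum_{j=0}^{n-1}2^{-j-1}+4\cdot2^{-n-1}=1+2^{-n}>1.
\]
In neither case is it optimal. \qed

\section{Conclusion}

The optimal auditing rule of \cite{OAH} follows from the single formula
\eqref{eq:sum}, which writes the risk as a sum of nonnegative prices that are
affine in the prior. The graph and the Markov structure enter only through the
values of these prices. A natural next question is whether that structure
allows the thresholds to be computed without exploring the whole tree of
histories.

\begin{thebibliography}{99}

\bibitem{Akofor}
E.~Akofor. On the sequential test and distributed detection.
arXiv:2609.09358, 2026.

\bibitem{ABG}
K.~J. Arrow, D.~Blackwell, and M.~A. Girshick. Bayes and minimax solutions of
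sequential decision problems. \emph{Econometrica}, 17:213--244, 1949.

\bibitem{CV}
J.~Cochlar and I.~Vrana. On the optimum sequential test of two hypotheses for
statistically dependent observations. \emph{Kybernetika}, 14(1):57--69, 1978.

\bibitem{NT}
U.~Niesen and A.~Tchamkerten. Tracking stopping times through noisy
observations. arXiv:math/0701261, 2007.

\bibitem{N2}
A.~Novikov. Optimal sequential procedures with Bayes decision rules.
arXiv:0812.0159, 2008.

\bibitem{N1}
A.~Novikov. Optimal sequential tests for two simple hypotheses.
\emph{Sequential Analysis}, 28(2):188--217, 2009.

\bibitem{OAH}
M.~Oren-Loberman, V.~Azar, and W.~Huleihel. Online auditing of information
flow. arXiv:2310.14595, 2023.

\bibitem{PH}
H.~V. Poor and O.~Hadjiliadis. \emph{Quickest Detection}. Cambridge University
Press, 2008.

\bibitem{Ross}
S.~M. Ross. \emph{Introduction to Stochastic Dynamic Programming}. Academic
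Press, 1983.

\bibitem{Strauch}
R.~E. Strauch. Negative dynamic programming. \emph{Ann. Math. Statist.},
37(4):871--890, 1966.

\bibitem{TH}
D.~Toma and W.~Huleihel. Sequential classification of misinformation.
arXiv:2409.04860, 2024.

\bibitem{VRA}
S.~Vosoughi, D.~Roy, and S.~Aral. The spread of true and false news online.
\emph{Science}, 359:1146--1151, 2018.

\bibitem{WW}
A.~Wald and J.~Wolfowitz. Optimum character of the sequential probability ratio
test. \emph{Ann. Math. Statist.}, 19(3):326--339, 1948.

\bibitem{WKWY}
H.~Wei, X.~Kang, W.~Wang, and L.~Ying. QuickStop: A Markov optimal stopping
approach for quickest misinformation detection. \emph{Proc. ACM Meas. Anal.
Comput. Syst.}, 3(2), Article~41, 2019.

\end{thebibliography}

\end{document}
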